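# Jumps of the Optimal Feedback in Unbalanced Density Control with Actuator Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article examines unbalanced density control (UDC) of discrete-time linear systems whose input is corrupted by Gaussian noise. Although the problem is convex and the noise smooths the state, we show that noise makes the optimal feedback discontinuous. For a fully actuated system with a Gaussian initial reference, the last-step feedback is continuous for all noise levels and penalty weights if and only if the terminal reference is Gaussian. For light-tailed references we determine the exact parameter region in which continuity is guaranteed. In a scalar problem with fixed data, we also find the critical smoothness of the reference below which arbitrarily small noise can create jumps.

## 1. Introduction

Unbalanced density control (UDC), introduced by Nakashima, Ganguly and Kashima [1, 2], steers a nonnegative measure through a discrete-time linear system. It charges the control energy and, with weight $\gamma$, the Kullback–Leibler (KL) divergences of the endpoint measures from given references. For Gaussian references, an optimal policy consists of an affine feedback and a Gaussian dither, and the dither vanishes at a nondegenerate optimum [2]. The static Gaussian problem has a closed-form solution [3].

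However, a noisy actuator cannot switch its dither off. Gaussian references hide the consequences, because the optimal feedback stays affine, as in covariance steering [4]. For non-Gaussian endpoints, discrete-time methods such as [5, 6] optimize over prescribed families of policies. Without noise, the optimal transport map from a Gaussian to any strongly log-concave measure is Lipschitz [7, 8].

We ask whether the optimal UDC feedback stays continuous when the input noise has a fixed level $\sigma>0$ and the terminal reference is not Gaussian. The answer is negative already for the feedback at the last step.

**Contributions:**

- We prove that, under full actuation, every non-Gaussian terminal reference forces a discontinuous feedback for an interval of noise levels and all large $\gamma$. The same holds for generic input matrices of any rank (Theorem 6).
- For light-tailed references, we give an explicit necessary and sufficient condition for continuity for all initial references (Theorem 7). In the scalar case, the controller tends to a finite quantizer as $\gamma\to\infty$ (Corollary 8).
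- For a scalar problem whose noise-free optimal control is zero, we fix $\gamma$ and let $\sigma\to0$. We show that the critical Sobolev exponent for jumps is $3/2$ (Theorem 10).

The closest earlier results come from information theory and decentralized control. Our limiting problem is a Gaussian channel capacity problem. Its optimality condition, and the use of analyticity to obtain a finite support, go back to Smith [9]; see [10] for superquadratic input costs. A first-order condition similar to ours gives the analytic left inverse of Witsenhausen's optimal controller in Wu and Verdú [11]. To our knowledge, the characterization and the thresholds above are new.

## 2. Preliminary

We identify absolutely continuous measures with their densities, and write
$$D(\mu\|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu-\int d\mu+\int d\nu .$$
The density of $\mathcal N(0,\sigma^2I_m)$ is $g_\sigma$, and $g_0=\delta_0$. A probability density is *tame* if it is positive and its logarithm is bounded in absolute value by a polynomial. Constants $c,C>0$ may change from line to line.

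We use the following standard facts, where $\mu,\nu$ are probability measures and $\sigma>0$.

**(F1)** If $f$ has polynomial growth, then $g_\sigma*f$ is real analytic. It is constant only if $f$ is a.e. constant, since the Fourier transform of $g_\sigma$ has no zeros.

**(F2)** The function $\log(\nu*g_\sigma)(y)+\|y\|^2/(2\sigma^2)$ is convex. If $\nu(\|z\|\le R)\ge 1/2$, then
$$\tfrac12e^{-(\|y\|+R)^2/(2\sigma^2)}\le(2\pi\sigma^2)^{m/2}(\nu*g_\sigma)(y)\le1 .$$

**(F3)** The functional $D(\cdot\|\nu)$ is strictly convex and has weakly compact sublevel sets. Moreover,
$$\int\phi\,d\mu\le D(\mu\|\nu)+\log\int e^\phi d\nu\qquad(\phi\ge0),\tag{1}$$
$$\int(\sqrt\mu-\sqrt\nu)^2\le D(\mu\|\nu)\le\int\frac{(\mu-\nu)^2}{\nu}.\tag{2}$$
In particular, $|\sqrt{\mu(S)}-\sqrt{\nu(S)}|^2\le D(\mu\|\nu)$ for every measurable set $S$.

## 3. Problem Setup

### 3.1 UDC Problem with Actuator Noise

Fix $T\ge2$ and $\sigma,\gamma>0$. Consider the system
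$$x_{k+1}=Ax_k+B(u_k+\sigma w_k),\qquad k=1,\dots,T-1,$$
where $A\in\mathbb R^{d\times d}$ is invertible and $B\in\mathbb R^{d\times m}$ has rank $m\ge1$. The references $\alpha,\beta$ are finite measures on $\mathbb R^d$ with the following properties:

- $\alpha$ has a positive bounded density, and $\int e^{\epsilon\|x\|^2}d\alpha<\infty$ for some $\epsilon>0$.
- $\beta=e^{-W}$, where $W$ is continuous and has polynomial growth.

A *process* $P$ is a law of $(x_1,u_1,w_1,\dots,u_{T-1},w_{T-1})$ in which each $w_k$ is standard normal and independent of the entries preceding it. The set of processes is convex and weakly closed. Randomized state feedbacks, as used in [1], define processes. Conversely, the conditional laws of $u_k$ given $x_k$ reproduce the state laws and the control energy of any process.

Let $p_k$ be the law of $x_k$. The UDC problem is
$$\inf_{c>0,\,P}\ c\,\mathbb E\sum_{k=1}^{T-1}\|u_k\|^2+\gamma D(cp_1\|\alpha)+\gamma D(cp_T\|\beta).$$

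The mass separates as in [1]. If $\alpha$ has mass $c_\alpha$, then
$$D(cp\|\alpha)=cD(p\|\alpha/c_\alpha)+c\log(c/c_\alpha)-c+c_\alpha,$$
and likewise for $\beta$. We may therefore normalize $\alpha,\beta$ to mass one and solve
$$\min_P\ F(P):=\mathcal C(P)+\gamma\,\mathcal G(P),\tag{3}$$
where
$$\mathcal C(P)=\mathbb E\sum_k\|u_k\|^2,\qquad \mathcal G(P)=D(p_1\|\alpha)+D(p_T\|\beta).$$
The optimal mass is then $\sqrt{c_\alpha c_\beta}\exp(-\min F/(2\gamma))$.

Let $P^0$ be the uncontrolled process with $p_1^0=\alpha$. Its terminal density is bounded and has all moments, so $K:=\mathcal G(P^0)<\infty$.

### 3.2 The Last Step

Let $\Theta=(\operatorname{ran}B)^\perp$. Define $\theta\in\Theta$ and $\xi,Z\in\mathbb R^m$ by
$$Ax_{T-1}=\theta+B\xi,\qquad Z=\xi+u_{T-1}.$$
Then $x_T=\theta+B(Z+\sigma w_{T-1})$. Thus the last input chooses the aim point $Z$ and cannot change $\theta$.

A *fiber* is a set of states $x_{T-1}$ sharing one value of $\theta$. For a.e. $\theta$, the slice $b_\theta(y)\propto e^{-W(\theta+By)}$ is a tame density on $\mathbb R^m$. If $m=d$, there is only one fiber, and we omit $\theta$.

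For a tame density $b$ and a probability measure $\nu$ on $\mathbb R^m$, define
$$\mathcal E[\nu]=D(\nu*g_\sigma\|b),\qquad q[\nu]=g_\sigma*\log\frac{\nu*g_\sigma}{b}.$$
By (F1) and (F2), $q[\nu]$ is real analytic. For compactly supported $\nu'$, Fubini's theorem and the nonnegativity of $D$ give
$$\int q[\nu]\,d\nu=\mathcal E[\nu],\qquad\int q[\nu]\,d\nu'\le\mathcal E[\nu'].\tag{4}$$

## 4. Structure of the Global Solution

### 4.1 Restriction to deterministic feedback

In this subsection, we show that the last optimal input is a unique function of the state, and we characterize its continuity. We begin with a version of Csiszár's Pythagorean inequality [12].

**Lemma 1 (First variation).** *Problem (3) has a minimizer. If $P$ is a minimizer and $F(P')<\infty$, then*
$$\begin{aligned}0&\le\mathcal C(P')-\mathcal C(P)+\gamma\int(p_1'-p_1)\log\frac{p_1}\alpha+\gamma\int(p_T'-p_T)\log\frac{p_T}\beta\\&=F(P')-F(P)-\gamma D(p_1'\|p_1)-\gamma D(p_T'\|p_T),\end{aligned}\tag{5}$$
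*and all terms are finite. Moreover, each $p_k$ is equivalent to Lebesgue measure.*

*Proof.* The functional $F$ is weakly lower semicontinuous. Its sublevel sets are tight, by (F3) and the bound on $\mathcal C$. Hence a minimizer exists.

Differentiate $F((1-t)P+tP')$ at $t=0^+$. The difference quotients of $s\log s$ are monotone, so the derivative is the first expression in (5). No term equals $+\infty$ and their sum is nonnegative, so all terms are finite. The equality is a rearrangement.

Taking $P'=P^0$ gives $\alpha\ll p_1\ll\alpha$. Suppose that $p_k$ is equivalent to Lebesgue measure. Then so is the law on $\Theta$ of the $\Theta$-component of $x_{k+1}$, which equals that of $Ax_k$. Given this component, the law of the other one is a Gaussian convolution and has a positive density. The last claim follows by induction. ∎

For a minimizer, let $\nu_\theta$ be the conditional law of $Z$ given $\theta$. With $b=b_\theta$, put
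$$q_\theta=q[\nu_\theta],\qquad\Phi_\theta(z)=\|z\|^2+\gamma q_\theta(z).$$

**Proposition 2 (Continuity criterion).** *Almost surely,*
$$Z\in\operatorname*{arg\,min}_z\ \{\|z-\xi\|^2+\gamma q_\theta(z)\}.\tag{6}$$
*There is a map $\kappa$, unique up to null sets, such that $u_{T-1}=\kappa(x_{T-1})$ under every minimizer. For a.e. $\theta$, the restriction of $\kappa$ to the fiber of $\theta$ has a continuous version if and only if $\Phi_\theta$ is convex.*

*Proof.* Let $\mu$ be the density of $\theta$, with $\mu\equiv1$ if $m=d$. Fix $z_0\in\mathbb Q^m$ and an integer $n$. Let $S$ be the event that $\|\theta\|\le n$, $\mu(\theta)\le n$, and $z_0$ gives a strictly smaller value than $Z$ in (6).

Define $P'$ by replacing $Z$ with $z_0$ on $S$. Then $p_T'$ is at most $p_T$ plus a bounded function with all moments, so $F(P')<\infty$. The function $\log(p_T/\beta)(\theta+By)$ differs from $\log((\nu_\theta*g_\sigma)/b_\theta)(y)$ by a function of $\theta$ alone. Therefore (5) reads
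$$0\le\mathbb E\Big[\mathbf 1_S\big(\|z_0-\xi\|^2+\gamma q_\theta(z_0)-\|Z-\xi\|^2-\gamma q_\theta(Z)\big)\Big].$$
Hence $S$ is null. Varying $z_0$ and $n$, and using the continuity of $q_\theta$, gives (6).

By Lemma 1, for a.e. $\theta$ the conditional law of $\xi$ is equivalent to Lebesgue measure. By (6), the convex conjugate $\Phi_\theta^*$ is then finite a.e., and hence everywhere. Thus $\Phi_\theta$ is superlinear. For every $v$, the function $\Phi_\theta-\langle v,\cdot\rangle$ has minimizers, and they belong to $\partial\Phi_\theta^*(v)$. Since $\Phi_\theta^*$ is differentiable a.e.,
$$Z=\nabla\Phi_\theta^*(2\xi)\quad\text{almost surely}.\tag{7}$$
So $u_{T-1}$ is a function of $x_{T-1}$. This also applies to the average of two minimizers. Their laws $p_{T-1}$ are equivalent, so their two functions agree a.e.

By (7), a continuous version on the fiber exists if and only if $\Phi_\theta^*$ is $C^1$. The rest is classical convex analysis. If $\Phi_\theta$ is convex, it is strictly convex, because an analytic superlinear function cannot be affine on a segment. Hence $\Phi_\theta^*$ is $C^1$.

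Conversely, let $\Phi_\theta^*$ be $C^1$. Given $z$, choose $v\in\partial\Phi_\theta^{**}(z)$. Then $\partial\Phi_\theta^*(v)=\{z\}$, so $z$ minimizes $\Phi_\theta-\langle v,\cdot\rangle$. This gives $\Phi_\theta(z)=\Phi_\theta^{**}(z)$, so $\Phi_\theta$ is convex. ∎

We call $\kappa$ *continuous* if it has a continuous version on $\mathbb R^d$, and *discontinuous* otherwise. In the latter case, no continuous feedback is optimal. By Fubini's theorem, continuity of $\kappa$ implies convexity of $\Phi_\theta$ for a.e. $\theta$.

### 4.2 Reduction to a deconvolution problem

The function $\Phi_\theta$ depends on the unknown solution. We identify it in two limits through the problem $\min_\nu\mathcal E[\nu]$. This is the Lagrangian form of the capacity problem for a Gaussian channel with input cost $-g_\sigma*\log b$. The next lemma adapts the arguments of [9, 10].

**Lemma 3 (Best Gaussian convolution).** *Let $b$ be tame. Then $\mathcal E$ has a unique minimizer $\nu^*_\sigma$. With $h_\sigma:=q[\nu^*_\sigma]$, the following hold.*

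1. *Every point of $\operatorname{supp}\nu^*_\sigma$ minimizes $h_\sigma$.*
2. *If $\limsup_n\mathcal E[\nu_n]\le\mathcal E[\nu']$ for all compactly supported $\nu'$, then $\nu_n\to\nu^*_\sigma$ weakly and $q[\nu_n]\to h_\sigma$ pointwise.*

*Proof.* Note that $\mathcal E[\delta_z]<\infty$ for all $z$. If $\mathcal E[\nu_n]$ is bounded, then $(\nu_n*g_\sigma)$ is tight, and so is $(\nu_n)$. By (F3) and the injectivity of $\nu\mapsto\nu*g_\sigma$, there is a unique minimizer, and every minimizing sequence converges weakly to it.

Differentiating toward $\delta_z$ as in Lemma 1 gives
$$h_\sigma(z)\ge\mathcal E[\nu^*_\sigma]=\int h_\sigma\,d\nu^*_\sigma .$$
Since $h_\sigma$ is continuous, this proves the first claim.

Let $\nu'$ be the normalized restriction of $\nu^*_\sigma$ to a large ball. Then $\nu'*g_\sigma\le2\nu^*_\sigma*g_\sigma$, so $\mathcal E[\nu']\to\mathcal E[\nu^*_\sigma]$ as the ball grows, by dominated convergence. The sequence in the second claim is therefore minimizing. Hence $\nu_n*g_\sigma\to\nu^*_\sigma*g_\sigma$ pointwise, and (F2) provides the domination needed for $q[\nu_n]\to h_\sigma$. ∎

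We write $h_\sigma^b$ when the density $b$ must be specified.

**Proposition 4 (Two limits).** *Fix $\sigma>0$.*

1. *Fix $\alpha$ and $T$, and let $\gamma_n\to\infty$. Along a subsequence, for a.e. $\theta$, the laws $\nu_{\theta,n}$ converge weakly to the minimizer $\nu_\sigma^*$ for $b_\theta$, and $\Phi_{\theta,n}/\gamma_n\to h_\sigma^{b_\theta}$ pointwise.*
2. *Let $m=d$ and $T=2$, fix $\gamma$, and let $\alpha=\mathcal N(0,\epsilon^2I)$. Put $\tilde b(y)\propto e^{-W(By)-\|y\|^2/\gamma}$. As $\epsilon\to0$, the function $\Phi/\gamma$ converges pointwise to $h_\sigma^{\tilde b}$ plus a constant.*

*Proof.* By (4) and (6), for a.e. $\theta$ and all compactly supported $\nu'$,
$$\mathbb E[\|Z-\xi\|^2\mid\theta]+\gamma\mathcal E[\nu_\theta]\le\int\mathbb E[\|z-\xi\|^2\mid\theta]\,d\nu'(z)+\gamma\mathcal E[\nu'].\tag{8}$$

*Part 1.* Let $P_n$ be a minimizer for $\gamma_n$, and let $\mathcal G_*$ be the infimum of $\mathcal G$ over processes of finite energy. For any such process $P'$,
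$$\mathcal C(P_n)/\gamma_n+\mathcal G_*\le\mathcal C(P')/\gamma_n+\mathcal G(P').$$
Hence $\mathcal C(P_n)/\gamma_n\to0$. Also $\mathcal G(P_n)\le K$, so $\mathbb E_n\|x_1\|^2$ is bounded by (1). The dynamics now give $\mathbb E_n\|\xi\|^2/\gamma_n\to0$.

Let $\mu_n$ and $\mu^0$ be the laws of $\theta$ under $P_n$ and $P^0$. For fixed $\delta>0$, put
$$M_n(\theta)=\mathbb E_n[\|\xi\|^2\mid\theta]/\gamma_n,\qquad S_n=\{M_n>\delta\}.$$
Markov's inequality gives $\mu_n(S_n)\to0$. By data processing and (5), $D(\mu^0\|\mu_n)\le K$. Applying (1) to a multiple of $\mathbf 1_{S_n}$ yields
$$\mu^0(S_n)\log\frac1{\mu_n(S_n)}\le K+\log2 .$$
Thus $M_n\to0$ in $\mu^0$-probability. Since $\mu^0$ is equivalent to Lebesgue measure, $M_n\to0$ a.e. along a subsequence. By (8),
$$\mathcal E[\nu_{\theta,n}]\le\mathcal E[\nu']+2M_n(\theta)+\frac2{\gamma_n}\int\|z\|^2d\nu',$$
and Lemma 3 applies.

*Part 2.* The law $p_2^0=\mathcal N(0,\epsilon^2AA^\top+\sigma^2BB^\top)$ has bounded divergence from $\beta$ as $\epsilon\to0$. Hence $\mathbb E\|Z-\xi\|^2$ and $D(p_1\|\alpha)$ are bounded. Inequality (1) with $\phi=\|x\|^2/(4\epsilon^2)$ gives $\mathbb E\|\xi\|^2=O(\epsilon^2)$.

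Let $\tilde{\mathcal E}$ and $\tilde q$ be defined using $\tilde b$. For a constant $c_0$,
$$\tilde{\mathcal E}[\nu]=\mathcal E[\nu]+\frac1\gamma\int\|z\|^2d\nu+c_0,\qquad\tilde q[\nu](z)=q[\nu](z)+\frac{\|z\|^2}\gamma+c_0.$$
For the law $\nu$ of $Z$, inequality (8) therefore gives $\tilde{\mathcal E}[\nu]\le\tilde{\mathcal E}[\nu']+o(1)$. Apply Lemma 3 to $\tilde b$. ∎

Pointwise limits of convex functions are convex. Thus a nonconvex $h_\sigma$ forces a discontinuity at finite parameter values.

## 5. Discontinuity of the Optimal Feedback

### 5.1 Characterization of Gaussian references

We first determine when $h_\sigma$ can be convex at every noise level. The idea is to raise $\sigma$ just beyond the largest level at which $b$ can be deconvolved exactly.

**Proposition 5 (Convexity forces Gaussianity).** *If a tame density $b$ on $\mathbb R^m$ is not Gaussian, then $h_\sigma^b$ is nonconvex for all $\sigma$ in a nonempty open interval.*

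*Proof.* Define
$$\tau=\sup\{\sigma\ge0:\ b=\nu*g_\sigma\text{ for some probability measure }\nu\}.$$
This is finite because $\nu*g_\sigma\le(2\pi\sigma^2)^{-m/2}$. By Lévy's continuity theorem, $\hat b(k)e^{\tau^2\|k\|^2/2}$ is the Fourier transform of a probability measure $\nu^\circ$. Thus $b=\nu^\circ*g_\tau$. We claim that
$$D(\nu_\sigma^**g_\sigma\|b)\to0\qquad(\sigma\downarrow\tau).\tag{9}$$

Let $\nu'$ be the normalized restriction of $\nu^\circ$ to a large ball $S$. If $\tau=0$, it has a bounded density. In all cases, the densities $\nu'*g_\sigma$ with $\tau<\sigma<\tau+1$ have a common bound $Ce^{-c\|y\|^2}$, and they converge a.e. to $\nu'*g_\tau$ as $\sigma\downarrow\tau$. Dominated convergence gives
$$D(\nu'*g_\sigma\|b)\to D(\nu'*g_\tau\|b)\le-\log\nu^\circ(S).$$
Letting $S$ grow proves (9). By (2), $\nu_\sigma^**g_\sigma\to b$ in total variation. Taking Fourier transforms shows that $\nu_\sigma^*\to\nu^\circ$ weakly.

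We now argue by induction on $m$. If $h_\sigma$ is nonconvex on some interval $(\tau,\tau+\delta)$, we are done. Otherwise, there are $\sigma_n\downarrow\tau$, with $\sigma_n>\tau$, for which $h_{\sigma_n}$ is convex.

The function $h_{\sigma_n}$ is not constant, since (F1) would then give $b=\nu_{\sigma_n}^**g_{\sigma_n}$. Its set of minimizers is convex and, by analyticity, has empty interior. By Lemma 3, $\nu_{\sigma_n}^*$ is therefore supported on a hyperplane $\langle e_n,z\rangle=a_n$ with $\|e_n\|=1$. Tightness bounds $a_n$. Passing to a subsequence, we find that $\nu^\circ$ is supported on a hyperplane.

It follows that $\tau>0$. If $m=1$, then $b$ is Gaussian, contrary to the hypothesis. If $m>1$, then after a rotation $b=b'\otimes b''$, where $b''$ is Gaussian on $\mathbb R$ and $b'$ is tame and non-Gaussian on $\mathbb R^{m-1}$.

The divergence from a product is at least the sum of the marginal divergences, with equality for products. Hence, for every $\sigma$, the minimizer for $b$ is the product of those for $b'$ and $b''$, and
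$$h_\sigma^b(z',z'')=h_\sigma^{b'}(z')+h_\sigma^{b''}(z'').$$
The induction hypothesis for $b'$ completes the proof. ∎

Propositions 2, 4 and 5 together give the main result.

**Theorem 6 (Characterization of Gaussian references).**

1. *If $\alpha$ and $\beta$ are Gaussian, then $\kappa$ is affine.*
2. *Suppose that the distribution $\partial_v^3W$ is nonzero for some $v\in\operatorname{ran}B$. Then there is a nonempty open interval $I$, depending only on $W$ and $B$, with the following property. For every $\sigma\in I$ and every $A,T,\alpha$, the feedback $\kappa$ is discontinuous for all sufficiently large $\gamma$.*
3. *Let $m=d$ and $T=2$, and let $\beta$ be non-Gaussian. For every $\gamma>0$, there is a nonempty open interval of $\sigma$ for each of which $\kappa$ is discontinuous when $\alpha=\mathcal N(0,\epsilon^2I)$ and $\epsilon$ is sufficiently small.*

*In particular, let $m=d$, and fix $A$, $T$ and a Gaussian $\alpha$. Then $\kappa$ is continuous for all $\sigma,\gamma>0$ if and only if $\beta$ is Gaussian.*

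*Proof. Part 1.* We use the moment-matching argument of [1]. Replace a minimizer by the Gaussian law with the same mean and covariance. Each $w_k$ is uncorrelated with the preceding entries, and so is independent of them. The energy is unchanged. Neither divergence increases, since a Gaussian minimizes the divergence from a Gaussian reference at fixed mean and covariance. Thus a jointly Gaussian minimizer exists, and $\kappa(x)=\mathbb E[u_{T-1}\mid x_{T-1}=x]$ is affine.

*Part 2.* If $b_\theta$ were Gaussian for a.e. $\theta$, Fubini's theorem would give $\partial_v^3W=0$. So the set of non-Gaussian slices is not null. By Proposition 5, it is covered by the countably many sets
$$\Theta_I=\{\theta:\ h_\sigma^{b_\theta}\text{ is nonconvex for all }\sigma\in I\},$$
where $I$ ranges over nonempty open intervals with positive rational endpoints. Choose $I$ such that $\Theta_I$ has positive outer measure.

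Let $\sigma\in I$, and suppose that $\kappa$ is continuous along a sequence $\gamma_n\to\infty$. Propositions 2 and 4 then show that $h_\sigma^{b_\theta}$ is convex for a.e. $\theta$. This contradicts the choice of $I$.

*Part 3.* The density $\tilde b$ is not Gaussian. Apply Proposition 5 to it, and use Propositions 2 and 4.

Finally, if $\partial_v^3W=0$ for all $v$, then $W$ is a quadratic polynomial. Integrability of $e^{-W}$ then makes $\beta$ Gaussian. This gives the last assertion. ∎

Part 2 also covers generic underactuated systems. If $\beta$ is not Gaussian, there is a test function $\phi$ for which the cubic form $v\mapsto\langle\partial_v^3W,\phi\rangle$ is nonzero. The hypothesis therefore holds for all $B$ outside a proper algebraic set, even with a single input.

### 5.2 Exact thresholds for light tails

We next locate the transition. Let $W_\sigma(x)=\mathbb E\,W(x+\sigma Bw)$ with $w\sim\mathcal N(0,I_m)$, and define
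$$\lambda_\sigma=\inf_{x\in\mathbb R^d,\ \|v\|=1}\ \frac{d^2}{dt^2}\Big|_{t=0}W_\sigma(x+tBv)\ \in[-\infty,\infty).$$
The derivative equals $\sigma^{-2}\mathbb E[W(x+\sigma Bw)(\langle v,w\rangle^2-1)]$, so it is continuous in $x$. We call $\beta$ *light-tailed* if $W(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$.

**Theorem 7 (Exact thresholds).**

1. *If*
$$\lambda_\sigma+\frac2\gamma\ge\frac1{\sigma^2},\tag{10}$$
*then, for every $A,T,\alpha$, the feedback $\kappa$ has a continuous version on a.e. fiber. In particular, $\kappa$ is continuous if $m=d$.*
2. *If $\beta$ is light-tailed and $\lambda_\sigma<\sigma^{-2}$, then, for every $A,T,\alpha$, the feedback $\kappa$ is discontinuous for all sufficiently large $\gamma$.*
3. *Let $\beta$ be light-tailed, $m=d$ and $T=2$. If (10) fails, then $\kappa$ is discontinuous for $\alpha=\mathcal N(0,\epsilon^2I)$ and all sufficiently small $\epsilon$. Hence $\kappa$ is continuous for every $\alpha$ if and only if (10) holds.*

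*Proof.* Up to a constant,
$$q_\theta(z)=\big(g_\sigma*\log(\nu_\theta*g_\sigma)\big)(z)+W_\sigma(\theta+Bz).$$
By (F2), $\nabla^2\Phi_\theta\succeq\big(2+\gamma(\lambda_\sigma-\sigma^{-2})\big)I$. Part 1 follows from Proposition 2.

Next, let $b=e^{-V}$ be tame with $V(y)/\|y\|^2\to\infty$. By (F2), $h_\sigma^b(z)\to\infty$ as $\|z\|\to\infty$. Suppose that $h_\sigma^b$ is convex. It cannot have two minimizers, since analyticity would make it constant on the line through them. By Lemma 3, $\nu_\sigma^*=\delta_a$ for some $a$, and so
$$h_\sigma^b(z)=(g_\sigma*V)(z)-\frac{\|z-a\|^2}{2\sigma^2}+\text{const}.$$
We have shown that
$$h_\sigma^b\text{ convex}\ \Longrightarrow\ \nabla^2(g_\sigma*V)\succeq\sigma^{-2}I\ \text{ everywhere}.\tag{11}$$

In Part 2, the conclusion of (11) fails for $b_\theta$ on a nonempty open set of $\theta$. In Part 3, it fails for $\tilde b$. Both claims now follow from Propositions 2 and 4. ∎

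In the scalar case, the limiting controller can be described further.

**Corollary 8 (Quantizer limit).** *Let $d=m=1$, let $\beta$ be light-tailed, and fix $A,T,\alpha$. As $\gamma\to\infty$, the law of $Z$ converges weakly to $\nu_\sigma^*$, which consists of a finite number $N_\sigma$ of atoms. For all large $\gamma$, the feedback $\kappa$ has at least $N_\sigma-1$ jumps. Moreover, $N_\sigma\ge c/\sigma$ for all small $\sigma$.*

*Proof.* The convergence follows from Proposition 4. Since $h_\sigma$ is analytic and tends to infinity, it has finitely many minimizers. Let $z_1<\dots<z_N$ be the atoms of $\nu_\sigma^*$, and choose $t_i\in(z_i,z_{i+1})$ with $h_\sigma(t_i)>\min h_\sigma$.

For large $\gamma$, the graph of $\Phi$ near $t_i$ lies strictly above its chord over $[z_i,z_{i+1}]$. By (6), $Z$ avoids a neighborhood of $t_i$. On the other hand, $Z$ has positive probability in each of the $N$ intervals cut out by the $t_i$. By (7), it is a nondecreasing function of $\xi$, whose law has no atoms. It therefore jumps at $N-1$ distinct points.

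By (F2), a light-tailed density has $\tau=0$. So (9) gives $\nu_\sigma^**g_\sigma\to b$ in total variation as $\sigma\to0$. The $2\sigma$-neighborhood of the atoms has mass at least $0.9$ under $\nu_\sigma^**g_\sigma$, and at most $4\sigma N_\sigma\|b\|_\infty$ under $b$. This proves the last claim. ∎

## 6. Small Noise with Fixed Data

So far, the jumps were produced by a large weight or a concentrated initial reference. We now fix both and let only the noise vanish. Consider the problem of holding a density in place:
$$d=m=1,\quad T=2,\quad A=B=1,\quad\alpha=\beta\propto e^{-x^2/2-\chi(x)},\tag{12}$$
where $\chi$ is continuous and compactly supported. Without noise, the optimal control is $u\equiv0$.

Write $\zeta(x)=x+\kappa(x)$. By (7), we may take $\zeta$ nondecreasing and right-continuous, and then $\zeta(x)$ solves (6) for every $x$. Let $\nu$ be the law of $Z$, and put
$$\rho=\nu*g_\sigma,\qquad f=\log(\rho/\beta),\qquad q=g_\sigma*f .$$
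The first-order condition in (6) is
$$\gamma q'(\zeta(x))=-2\kappa(x).\tag{13}$$
In this section, constants may depend on $\gamma$ and $\chi$, but not on $\sigma$.

### 6.1 A priori estimates

**Lemma 9 (Size of the control).** *Let $\chi\in H^r(\mathbb R)$ with $1/2<r\le2$, and put $\delta=\sigma^{2r/3}$. For each $R>0$ and all small $\sigma$,*
$$\mathbb E\,\kappa(x_1)^2+D(p_1\|\beta)+D(\rho\|\beta)\le C\sigma^{2r},\tag{14}$$
$$|\log\rho(y)|\le C\sigma^{-2}(1+y^2),\qquad|q^{(j)}(y)|\le C_j\sigma^{-j-2}(1+y^2),\tag{15}$$
$$|\kappa(x)|+|q'(\zeta(x))|\le C_R\,\delta\qquad(|x|\le R).\tag{16}$$

*Proof.* Compare with $P^0$, and use (2) and $\beta\ge cg_1$. The left side of (14) is then at most
$$C\int\frac{(\beta*g_\sigma-\beta)^2}{g_1}.$$
Write $\beta=c_1g_1+\beta_1$, where $\beta_1=c_1g_1(e^{-\chi}-1)$. The function $\beta_1$ is compactly supported, and it lies in $H^r$ because $H^r(\mathbb R)$ is a Banach algebra.

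The Gaussian part contributes a multiple of $(1-\sigma^4)^{-1/2}-1=O(\sigma^4)$. On a fixed neighborhood of its support, $\beta_1$ contributes at most
$$C\int(1-e^{-\sigma^2k^2/2})^2|\hat\beta_1(k)|^2dk\le C\sigma^{2r}.$$
Its contribution elsewhere is exponentially small. This proves (14).

By (1) and (14), $\mathbb EZ^2$ is bounded. Then (F2) bounds $\log\rho$ and $f$, and differentiating $g_\sigma$ gives (15).

Fix $L>0$, and suppose that $|\kappa(x)|>2L\delta$ for some $|x|\le R$. Since $\zeta$ is monotone, $|\kappa|\ge L\delta$ on an interval $S$ of length $L\delta$ with endpoint $x$. For small $\sigma$, we have $\beta(S)\ge c_RL\delta$. By (F3) and (14), $p_1(S)\ge c_RL\delta/2$. Thus
$$c_RL^3\delta^3/2\le\mathbb E\,\kappa(x_1)^2\le C\delta^3,$$
which is false for large $L$. Together with (13), this proves (16). ∎

### 6.2 The critical smoothness

**Theorem 10 (Sobolev threshold).** *Consider (12), and fix $\gamma,R>0$.*

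1. *If $\chi\in H^r(\mathbb R)$ for some $r>3/2$, then $\kappa$ is continuous on $[-R,R]$ for all sufficiently small $\sigma$.*
2. *Let $\chi(x)=|x|^s\chi_0(x)$, where $0<s<1$ and $\chi_0\in C_c^\infty(\mathbb R)$ equals one near zero. Then $\kappa$ has a jump in $[-R,R]$ for all sufficiently small $\sigma>0$.*

The function in Part 2 has a Fourier transform of order $|k|^{-1-s}$, so it belongs to $H^r$ for every $r<s+1/2$. Hence the exponent $3/2$ cannot be lowered.

*Proof of Part 1.* We may assume $r\le2$. Write $\delta=\sigma^{1+2\epsilon}$ with $\epsilon>0$, and put $\ell=\sigma^{1+\epsilon}$. Fix an integer $n$ with $(n-1)\epsilon>4$.

For $|z|\le R+1$, consider the nodes $z_i=\zeta(z+i\ell)$, $0\le i<n$. By (16), uniformly in $z$,
$$(z_i-z)/\ell=i+o(1),\qquad|q'(z_i)|\le C\delta .$$
Let $Q$ be the Taylor polynomial of $q'$ at $z$ of degree $n-1$. By (15),
$$|Q(z_i)|\le C(\delta+\ell^n\sigma^{-n-3}).$$
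Lagrange interpolation at these nodes gives
$$|q''(z)|=|Q'(z)|\le C\ell^{-1}(\delta+\ell^n\sigma^{-n-3})=C\big(\sigma^\epsilon+\sigma^{(n-1)\epsilon-4}\big)\to0 .$$

Therefore $\Phi''=2+\gamma q''>0$ on $[-R-1,R+1]$ for small $\sigma$. A jump at $x\in[-R,R]$ would give two distinct points $\zeta(x-)$ and $\zeta(x)$ in that interval at which $\Phi'=2x$. This is impossible. ∎

*Proof of Part 2.* Suppose that there is no jump in $[-R,R]$ along a sequence $\sigma\to0$. By (16), $\zeta([-R,R])$ then contains $J=[-R/2,R/2]$, and
$$|q'|\le C\sigma^{2r/3}\quad\text{on }J\tag{17}$$
for any fixed $r\in(1/2,s+1/2)$. We will find a frequency band in which both $f$ and $\rho$ are too small to account for the cusp of $W=f-\log\rho$.

Choose such an $r$, together with $t>s$ and $\epsilon>0$, so that
$$a:=1+\tfrac{2r}3-t(1+\epsilon)^2>s,\qquad2r-1>s.\tag{18}$$
This is possible because the left sides tend to $(4-s)/3>s$ and $2s>s$ as $(r,t,\epsilon)\to(s+\frac12,s,0)$.

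Let $\psi$ be a real even Schwartz function whose Fourier transform is nonnegative, nonzero, and supported in $1\le|k|\le1+\epsilon$. All moments of $\psi$ vanish. Put
$$\omega=\sigma^{-1}\sqrt{2t\log(1/\sigma)},\qquad\psi_\omega(y)=\omega\psi(\omega y),$$
so that $e^{-\sigma^2\omega^2/2}=\sigma^t$. We write $X\lesssim Y$ if $|X|\le CY\log^C(1/\sigma)$.

*Step 1: the cusp.* The identity $|y|^s=C_s\int(1-\cos ky)|k|^{-1-s}dk$, with $C_s>0$, gives
$$\int\psi(y)|y|^sdy=-C_s\int\hat\psi(k)|k|^{-1-s}dk\ne0 .$$
The function $W(y)-|y|^s$ is a quadratic polynomial plus a function of polynomial growth that vanishes near zero. Hence, for small $\sigma$,
$$\Big|\int\psi_\omega W\Big|\ge c\,\omega^{-s}.\tag{19}$$

*Step 2: the function $f$.* Define $\Psi$ by $\hat\Psi(k)=\hat\psi(k)\sigma^{-tk^2}/(ik)$. Then $\psi_\omega$ is the convolution of $g_\sigma$ with $\frac d{dy}\Psi(\omega y)$, so
$$\int\psi_\omega f=-\int\Psi(\omega y)\,q'(y)\,dy .$$
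Repeated integration by parts in the Fourier integral gives, for every $N$,
$$\Psi(y)\lesssim\sigma^{-t(1+\epsilon)^2}(1+|y|)^{-N}.$$
By (15), the integral outside $J$ is smaller than every power of $\sigma$. On $J$ we use (17) and obtain
$$\int\psi_\omega f\lesssim\sigma^a.\tag{20}$$

*Step 3: the density $\rho$.* Let $S$ be an interval of length $\sigma$, and let $S'$ be its $\sigma$-neighborhood. By (F3), (14) and $2r>1$,
$$\nu(S)\le2\rho(S')\le4\beta(S')+C\sigma^{2r}\le C\sigma.\tag{21}$$
We have $(g_\sigma*\psi_\omega)(y)=\omega\varphi(\omega y)$, where $\hat\varphi(k)=\hat\psi(k)\sigma^{tk^2}$. As in Step 2, $\varphi(y)\lesssim\sigma^t(1+|y|)^{-2}$. Summing over intervals of length $\sigma$ gives
$$\int\psi_\omega\rho=\int\omega\varphi(\omega z)\,d\nu(z)\lesssim\sigma^t.\tag{22}$$

*Step 4: the logarithm.* By (21), $\rho\le C$ and $|\rho'|\le C/\sigma$. Then (2) and (14) give
$$\int(\rho-\beta)^2\le C\sigma^{2r}=o(\sigma).$$
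Since $\beta$ is uniformly continuous, a discrepancy of fixed size between $\rho$ and $\beta$ would persist on an interval of length $c\sigma$. Hence $\rho\to\beta$ uniformly, and $\rho$ is bounded below on $J$.

Define the remainder $e$ by
$$\log\rho=\log\beta(0)+\frac{\rho-\beta(0)}{\beta(0)}+e .$$
On $J$, we have $|e|\le C(\rho-\beta(0))^2\le C\big((\rho-\beta)^2+|y|^{2s}\big)$. The contribution outside $J$ is again negligible by (15). Therefore
$$\int\psi_\omega e\lesssim\sigma^{2r-1}+\sigma^{2s}.\tag{23}$$

Finally,
$$\int\psi_\omega W=\int\psi_\omega f-\frac1{\beta(0)}\int\psi_\omega\rho-\int\psi_\omega e .$$
Estimates (19), (20), (22) and (23) give
$$\sigma^s\lesssim\sigma^a+\sigma^t+\sigma^{2r-1}+\sigma^{2s}.$$
By (18) and $t>s$, every exponent on the right exceeds $s$. This is a contradiction as $\sigma\to0$. ∎

## 7. Illustrative Example

Let $d=m=1$, $T=2$, $A=B=1$, and
$$W(x)=\tfrac a2x^2+\eta x^4+\text{const},\qquad a\ge0,\ \eta>0.$$
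This reference is analytic and log-concave. Without noise, the proof of (5) still applies, with a coupling of $\alpha$ and $\beta$ as the comparison process. Both optimal endpoint densities are then positive a.e., so the monotone map between them is continuous for every $\gamma$.

With noise, $\lambda_\sigma=a+12\eta\sigma^2$. By Theorem 7, the feedback is continuous for every initial reference exactly when
$$a+12\eta\sigma^2+\frac2\gamma\ge\frac1{\sigma^2}.$$
This has three consequences.

- For $\beta\propto e^{-x^4}$ and $\sigma=1/2$, the condition is $\gamma\le2$.
- Take $a=1$, $\sigma=1/2$ and $\alpha=\mathcal N(0,1)$. For every $\eta\in(0,1)$, however small, the feedback jumps once $\gamma$ is large. At $\eta=0$, it is affine for all $\gamma$.
- Under full actuation, (10) shows that $\gamma\le2\sigma^2$ guarantees continuity for every log-concave $\beta$ in our class. Taking $a=0$ and $\eta\to0$ shows that the constant $2$ is optimal.

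## 8. Conclusion

We showed that actuator noise creates jumps in the optimal UDC feedback. Under full actuation, Gaussian terminal references are the only ones that avoid them for all parameters. We also obtained exact thresholds for light tails and the critical smoothness in a scalar small-noise problem.

Our results concern the last input, and the regularity of earlier inputs remains open. We have not settled underactuated systems whose reference is non-Gaussian but has Gaussian slices along $\operatorname{ran}B$, nor the borderline case $s=1$ of Theorem 10.
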